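# On a universal law of the iterated logarithm for conditional expectations

Claude

*Autonomous unpublished manuscript*

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of $(X,Y)$, where $X$ has an arbitrary distribution $\mu$ on $\mathbb R^d$. We prove that the Nadaraya–Watson estimator of $\mathrm E(Y|X=x)$ obeys the Hartman–Wintner law of the iterated logarithm at $\mu$-almost every $x$ under the sole condition $\mathrm EY^2<\infty$. Under the same condition, its Studentized version obeys the Kolmogorov–Erdős integral test wherever the conditional variance is positive. For the window kernel and regularly varying window widths, the universal law holds exactly when the index of variation exceeds $-1/d$. The method also gives a universal strong law of large numbers under $\mathrm E|Y|<\infty$ for the unmodified estimator with a Cauchy-type kernel.

*Keywords:* conditional expectation; integral test; law of the iterated logarithm; Nadaraya–Watson estimator; self-normalization; universal convergence

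## 1. Introduction and summary

Consider independent copies $(X_i,Y_i)$ of a random vector $(X,Y)\in\mathbb R^d\times\mathbb R$. Write $\mu$ for the distribution of $X$, and put $r(x)=\mathrm E(Y|X=x)$ and $\sigma^2(x)=\operatorname{var}(Y|X=x)$. The Nadaraya–Watson (NW) estimator with kernel $K$ and window width $h_n$ is

$$\hat r_n(x)=\frac{\sum_{i=1}^nY_iK_n(X_i)}{\sum_{i=1}^nK_n(X_i)},\qquad K_n(z)=K\Big(\frac{x-z}{h_n}\Big),\tag{1.1}$$

with $0/0=0$. For constant $X$ it is the sample mean. One may therefore ask which limit theorems for the sample mean hold for (1.1) *universally*, that is, at $\mu$-almost every (a.e.) $x$, under the classical moment condition and with no assumption on $\mu$.

Kozek, Leslie and Schuster (1998) raised this question for Kolmogorov's strong law. For the window kernel they obtained the law under a logarithmic moment condition, or after truncating the responses, or under their Assumption κ, which requires $n\mu(B(x,h_n))$ to be comparable to a power of $n$. Here $B(x,h)$ is a closed ball. Universal strong laws under $\mathrm E|Y|<\infty$ were later proved for modified and recursive estimators (Algoet and Györfi 1999; Walk 2001) and for nearest neighbours (Walk 2008). For the integrated error see Walk (2005).

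Laws of the iterated logarithm (LIL) for kernel estimators go back to Hall (1981) and Härdle (1984). Functional versions and abstract criteria are due to Horváth and Yandell (1988), Einmahl and Mason (1997) and Arcones (1997). These results use a density of $X$, or regularity and tail conditions imposed at the given point. We know of no earlier LIL for (1.1) that is free of conditions on $\mu$.

The difficulty lies in the truncation. In the classical proofs the sample size doubles from one block to the next, so an observation of a given size is critical in boundedly many blocks. The local sample size $n\mu(B(x,h_n))$, however, can stall or decrease, and large responses can be concentrated where it does so.

We compare the local sample size with a regularized one, which grows geometrically for every $\mu$. The comparison shows that an observation is critical in $O(\log\log n)$ blocks. This is exactly the factor that the normalization in the LIL can absorb. Our results are as follows.

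- If $\mathrm EY^2<\infty$, the Hartman–Wintner law holds universally, with the classical constant (Theorem 1).
- Under the same condition, the Kolmogorov–Erdős test describes all upper and lower functions of the Studentized estimator (Theorem 2).
- The universal LIL fails when $nh_n^d$ is slowly varying (Theorem 3).
- With a Cauchy-type kernel, (1.1) itself obeys the universal strong law under $\mathrm E|Y|<\infty$ (Theorem 4).

Section 2 states the theorems and Section 3 proves them. The Appendix (Section 4) contains three auxiliary lemmas.

## 2. The main results

**Assumption K.** *$K(u)=H(|u|)$, where $H:[0,\infty)\to[0,1]$ is non-increasing, $H(t_0)>0$ for some $t_0>0$, and $H(t)\le C(1+t)^{-\alpha}$ for some $\alpha>d$.*

**Assumption h.** *$h_n\searrow0$, and there are $c>0$ and $\delta\in(0,1/d)$ such that $h_n\ge c(m/n)^\delta h_m$ whenever $m\le n$.*

The window kernel $I_{B(0,1)}$ and the Epanechnikov and Gaussian kernels are allowed. Assumption h holds for $h_n=Cn^{-\delta}$ with $0<\delta<1/d$. By Potter's bounds, it also holds for every $h_n\searrow0$ that is regularly varying with index greater than $-1/d$.

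Since $r$ has no smoothness, the estimator has to be centred at the smoothed regression function $r_n$. Define

$$r_n(x)=\frac{\mathrm EYK_n(X)}{\mathrm EK_n(X)},\qquad N_n(x)=\frac{\big(\sum_{i\le n}K_n(X_i)\big)^2}{\sum_{i\le n}K_n^2(X_i)}.$$

By Lemma 3, $r_n(x)\to r(x)$ for $\mu$ a.e. $x$. For the window kernel, $r_n(x)=\mathrm E(Y|X\in B(x,h_n))$ and $N_n(x)$ is the number of observations in the window.

**Theorem 1.** *Let Assumptions K and h hold, and let $\mathrm EY^2<\infty$. Then for $\mu$ a.e. $x$, with probability 1 and for either sign,*

$$\limsup_{n\to\infty}\ \pm\sqrt{\frac{N_n(x)}{2\log\log n}}\,\big(\hat r_n(x)-r_n(x)\big)=\sigma(x).\tag{2.1}$$

For constant $X$ this is the theorem of Hartman and Wintner (1941). By the converse of Strassen (1966), the moment condition cannot be weakened.

**Example 1.** Take the window kernel, $d=1$ and $h_n=n^{-\delta}$, and let $\mu$ be the Cantor–Preiss measure of Kozek *et al.* (1998). It violates Assumption κ, and the proof of their Lemma 3 gives $\log\mu(B(x,h_n))\sim-\frac12(\log\log n)^2$ for $\mu$ a.e. $x$. Theorem 1 still applies. Where $\sigma(x)>0$, the exact almost sure rate in (2.1) has the form $n^{-1/2}\exp\{(\frac14+o(1))(\log\log n)^2\}$.

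Dividing $\hat r_n(x)-r_n(x)$ by its usual standard error gives the statistic

$$T_n(x)=\frac{\sum_{i\le n}K_n(X_i)(Y_i-r_n(x))}{\big(\sum_{i\le n}K_n^2(X_i)(Y_i-\hat r_n(x))^2\big)^{1/2}}.\tag{2.2}$$

**Theorem 2.** *Under the conditions of Theorem 1, the following holds for $\mu$ a.e. $x$ with $\sigma(x)>0$. For every positive non-decreasing sequence $\phi_n$,*

$$\Pr(T_n(x)>\phi_n\text{ infinitely often})=\begin{cases}0&\text{if }\sum_n n^{-1}\phi_ne^{-\phi_n^2/2}<\infty,\\ 1&\text{otherwise.}\end{cases}\tag{2.3}$$

*The same is true of $-T_n(x)$ and $|T_n(x)|$.*

For example, $\phi_n^2=2\log\log n+a\log\log\log n$ gives probability 0 if and only if $a>3$, whatever the design. For self-normalized sums of independent, identically distributed variables, tests of this kind are known; see Griffin and Kuelbs (1991) and Csörgő *et al.* (2003).

**Remark 1.** Theorem 2 determines which confidence intervals for $r_n(x)$ remain valid under continuous monitoring. If the series converges, the probability that $|T_n(x)|\le\phi_n$ for all $n\ge m$ tends to 1 as $m\to\infty$. Otherwise this probability is 0 for every $m$.

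The restriction on the window width cannot be removed.

**Theorem 3.** *Let $K=I_{B(0,1)}$ and $h_n\searrow0$. Suppose that $nh_n^d$ is non-decreasing and $nh_n^d/\log n\to\infty$. If $nh_n^d$ is slowly varying, then there is a distribution with $\mathrm EY^2<\infty$ and $r\equiv0$ such that, for $\mu$ a.e. $x$ and with probability 1,*

$$\limsup_{n\to\infty}\sqrt{N_n(x)/\log\log n}\ |\hat r_n(x)|=\infty.$$

Thus, among regularly varying window widths that satisfy the first two sentences of Theorem 3, the LIL (2.1) is universal if and only if the index exceeds $-1/d$.

Our last result concerns the first moment.

**Theorem 4.** *Let $K(u)=(1+|u|^2)^{-\alpha/2}$ and $h_n=Cn^{-\delta}$, where $d<\alpha<1/\delta$. If $\mathrm E|Y|<\infty$, then $\hat r_n(x)\to r(x)$ for $\mu$ a.e. $x$ and with probability 1. Pairwise independence of the $(X_i,Y_i)$ is sufficient.*

**Remark 2.** This covers the Cauchy kernel, $\alpha=d+1$, with the customary exponents $\delta=1/(d+2)$ and $\delta=1/(d+4)$. Kozek *et al.* (1998, Remark 2) report that the method of Etemadi (1981) was their starting point. Theorem 4 shows that this method succeeds for every $\mu$ once the kernel has a suitable tail. It makes no assertion about the window kernel.

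## 3. Proofs of the theorems

By rescaling $K$ and $h_n$ we may take $t_0=1$, and by decreasing $\alpha$ we may assume $d<\alpha<1/\delta$. For integers $p\ge3$ put

$$I_p=\{n:2^{p-1}<n\le2^p\},\qquad w_p(u)=(1+|u|/h_{2^p})^{-\alpha},$$

$$\gamma_p(x)=2^p\mu(B(x,h_{2^p})),\qquad\Gamma_p(x)=2^p\int w_p(x-y)\,\mu(\mathrm dy).$$

So $\gamma_p$ is the expected local sample size and $\Gamma_p>0$ is its regularization. When $n$ and $p$ occur together, $n\in I_p$ unless stated otherwise. The letters $c,C$ denote positive non-random constants, independent of $n$ and $p$. In Lemmas 1 and 2 they are also independent of the points involved. Our assumptions give

$$cI_{B(x,h_{2^p})}(z)\le K_n(z)\le Cw_p(x-z)\quad(2^{p-1}\le n\le2^p),\qquad\gamma_p\le C\Gamma_p.\tag{3.1}$$

**Lemma 1.** *Let $\rho=2^{1-\alpha\delta}>1$. For all $x,z\in\mathbb R^d$:*

*(a) $\Gamma_q(z)\ge c\rho^{q-p}\Gamma_p(z)$ for $q\ge p$;*

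*(b) $w_p(x-z)\Gamma_p(z)\le\Gamma_p(x)$;*

*(c) if $s\alpha>d$, then $2^p\int w_p^s(y-z)\gamma_p(y)^{-1}\mu(\mathrm dy)\le C_s$.*

**Proof.** Part (a) follows from Assumption h and the inequality $1+t|u|\le t(1+|u|)$ for $t\ge1$. For (b), integrate $w_p(x-z)w_p(z-y)\le w_p(x-y)$ over $y$.

Part (c) is the covering argument of Devroye and Wagner (1980). Partition $\mathbb R^d$ into congruent cubes $Q$ of diameter $h_{2^p}$. On $Q$ we have $\gamma_p\ge2^p\mu(Q)$. The expression in (c) is therefore at most $\sum_Q\sup_{y\in Q}w_p^s(y-z)\le C_s$. □

Suppose that $\mathrm EY^2<\infty$ and put $U=1+|Y|$. By (c), the $\mu$-integral of $2^p\mathrm E[U^2w_p(x-X)]/\gamma_p(x)$ is bounded in $p$. Markov's inequality and the Borel–Cantelli lemma show that, for $\mu$ a.e. $x$ and all large $p$,

$$\Gamma_p(x)\le2^p\mathrm E[U^2w_p(x-X)]\le p^2\gamma_p(x).\tag{3.2}$$

In particular, by (a), $\gamma_p(x)$ grows at least exponentially in $p$.

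Define the event that an observation is large, and its normalized size, by

$$L_p=\{U^2w_p^2(x-X)>p^{-50}\Gamma_p(x)\},\qquad u_p=\frac{U^2w_p^2(x-X)}{\gamma_p(x)\log p}.$$

The next lemma takes the place of all regularity assumptions on $\mu$.

**Lemma 2.** *Let $\lambda_p(x)=2^p\mathrm E[\min(u_p,\sqrt{u_p});L_p]$. Then $\int\sum_p\lambda_p\,\mathrm d\mu\le C\,\mathrm EU^2$.*

**Proof.** Fix values $X=z$ and $U^2=t$, and let

$$J_p=2^p\int\min(u_p,\sqrt{u_p})I_{L_p}\,\mu(\mathrm dx).$$

By Fubini's theorem it suffices to show that $\sum_pJ_p\le Ct$. Lemma 1(c) gives two bounds, the second by way of the Cauchy–Schwarz inequality:

$$J_p\le\frac{Ct}{\log p},\qquad J_p\le\sqrt t\,2^p\int\frac{w_p(x-z)}{\sqrt{\gamma_p(x)}}\,\mu(\mathrm dx)\le C\sqrt{t\,\Gamma_p(z)}.$$

Let $q\ge3$ be the first index with $\Gamma_q(z)\ge t$. For $p<q$, Lemma 1(a) gives $\Gamma_p(z)\le C\rho^{p-q}t$. The second bound then yields $\sum_{p<q}J_p\le Ct$.

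Now let $p\ge q$ and $J_p>0$. For some $x$ we have $tw_p^2(x-z)>p^{-50}\Gamma_p(x)$, so $\Gamma_p(z)<p^{50}t$ by Lemma 1(b). Hence $c\rho^{p-q}<p^{50}$, which forces $p-q\le C\log q$. There are at most $C\log q$ such indices, and by the first bound each contributes at most $Ct/\log q$. □

The proofs of Theorems 1 and 2 use a classical idea of Feller (1946) and Einmahl (1989). One truncates a power of $\log n$ below the standard deviation of the sum, and shows that the discarded terms do not disturb its large excursions.

**Proof of Theorem 1.** Fix $x$ with the following properties, which hold $\mu$ a.e.:

- (3.2) holds for large $p$, and $\sum_p\lambda_p(x)<\infty$;
- the conclusion of Lemma 3 holds for $Y$, $Y^2$, $U$ and $U^2I_{\{U>M\}}$, $M=0,1,\dots$;
- $\mathrm E(U^2I_{\{U>M\}}|X=x)\to0$ as $M\to\infty$.

Assume for now that $\sigma(x)>0$. We suppress $x$, allow constants to depend on $x$ and on the distribution, and consider only large $p$. Put

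$$\xi_n=K_n(X)(Y-r_n),\qquad S_n=\sum_{i\le n}\xi_{n,i},\qquad v_n^2=n\mathrm EK_n^2(X),$$

where $\xi_{n,i}$ is $\xi_n$ evaluated at $(X_i,Y_i)$. Then $\mathrm E\xi_n=0$, $|\xi_n|\le CUK_n(X)$, $v_n^2\ge c\gamma_p$ and $n\mathrm E\xi_n^2\sim\sigma^2v_n^2$. Since $\gamma_p$ exceeds a positive power of $n$, Bernstein's inequality gives

$$\sum_{i\le n}K_n^j(X_i)\sim n\mathrm EK_n^j(X)\quad\text{a.s.},\qquad j=1,2.\tag{3.3}$$

By Markov's inequality, (3.1) and (3.2),

$$2^p\Pr(L_p)\le Cp^{52}.\tag{3.4}$$

*Replacement of the large observations.* For each $p$, let $\chi_i$ be the indicator of $L_p$ evaluated at $(X_i,Y_i)$. If $\chi_i=0$, put $(\tilde X_i,\tilde Y_i)=(X_i,Y_i)$. If $\chi_i=1$, draw $(\tilde X_i,\tilde Y_i)$ afresh from the distribution of $(X,Y)$ given $L_p^c$. The fresh draws are independent over $i$ and $p$, and independent of the sample.

Given $\chi_i$ and $\chi_i\cdot(X_i,Y_i)$, the new pair always has the distribution of $(X,Y)$ given $L_p^c$. Hence, for each fixed $p$,

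$$(\tilde X_i,\tilde Y_i)_{i\ge1}\ \text{ is independent of }\ (\chi_i,\chi_iX_i,\chi_iY_i)_{i\ge1}.\tag{3.5}$$

A tilde will indicate evaluation at the new pairs. Let $s_n^2=n\operatorname{var}\tilde\xi_n$ and

$$W_n=s_n^{-1}\sum_{i\le n}(\tilde\xi_{n,i}-\mathrm E\tilde\xi_{n,i}).$$

Since $\xi_{n,i}=\tilde\xi_{n,i}+\chi_i\xi_{n,i}-\chi_i\tilde\xi_{n,i}$, we have

$$S_n=s_nW_n+S_n'-S_n'',\tag{3.6}$$

where $S_n'$ and $S_n''$ are the sums $\sum_{i\le n}\chi_i\xi_{n,i}$ and $\sum_{i\le n}\chi_i\tilde\xi_{n,i}$, centred at their expectations.

For every $M$ we have $L_p\subset\{U>M\}$ eventually, so $n\mathrm E[\xi_n^2;L_p]=o(v_n^2)$. Also $\mathrm E\tilde\xi_n=-\mathrm E[\xi_n;L_p]/\Pr(L_p^c)$. With (3.4), these facts give

$$n(\mathrm E\tilde\xi_n)^2\le C\Pr(L_p)v_n^2,\qquad s_n^2\sim\sigma^2v_n^2,\qquad s_n^2\ge c\gamma_p.\tag{3.7}$$

*The term $S_n''$.* Let $F_p=\sum_{i\le2^p}\chi_i\tilde U_i$. By (3.4) and (3.5), $\mathrm EF_p\le Cp^{52}$. Hence, with probability 1 and for all large $p$,

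$$F_p\le p^{54},\qquad\max_{n\in I_p}|S_n''|\le Cp^{54}.\tag{3.8}$$

*The term $S_n'$.* Put

$$D_p=\gamma_p^{-1/2}\Big\{\max_{n\in I_p}|S_n'|+\Big(\sum_{i\le2^p}\chi_iU_i^2w_p^2(x-X_i)\Big)^{1/2}\Big\}.$$

Then $D_p\le D_p^{(1)}+D_p^{(2)}$, where the two terms are defined in the same way with $L_p$ replaced by $L^{(1)}=L_p\cap\{u_p\le1\}$ and $L^{(2)}=L_p\cap\{u_p>1\}$.

Apply Lemma 4 with $f_n=K_{\max(n,2^{p-1})}$, first to $Z=YI_{L^{(1)}}$ and then to $Z=I_{L^{(1)}}$. As $r_n$ is bounded, this gives $\mathrm E(D_p^{(1)})^2\le C\lambda_p\log p$. The triangle inequality gives $\mathrm ED_p^{(2)}\le C\lambda_p\sqrt{\log p}$. Therefore

$$\Pr\big(D_p>t\sqrt{\log p}\big)\le C\lambda_p/t^2,\qquad0<t\le1.\tag{3.9}$$

By the Borel–Cantelli lemma and (3.6)–(3.8), with probability 1,

$$D_p=o(\sqrt{\log p}),\qquad|S_n/s_n-W_n|\le C(D_p+1/p)\quad\text{for large }n.\tag{3.10}$$

*The term $W_n$.* We verify the conditions of Lemma 5. By the definition of $L_p$ and (3.2),

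$$|\tilde\xi_n|\le Cp^{-25}\Gamma_p^{1/2}\le Cp^{-24}s_n,$$

which gives (i). For $m\le n$, the Cauchy–Schwarz inequality gives

$$\mathrm EW_mW_n=\frac{m\operatorname{cov}(\tilde\xi_{m,1},\tilde\xi_{n,1})}{s_ms_n}\le\sqrt{m/n},$$

which is (ii). For (iii), take

$$\tau_n=\log n-\log\mathrm E[UK_n(X)]-\log\mathrm E[U^2K_n^2(X)].$$

Each of the three terms is non-decreasing in $n$. By (3.1) and (3.2), both expectations lie between $c2^{-p}\gamma_p$ and $Cp^22^{-p}\gamma_p$ for $2^{p-1}\le n\le2^p$. Thus $\tau_n=O(\log n)$ and $\tau_{2^p}-\tau_{2^{p-1}}=O(\log p)$.

Let $m<n$ belong to $I_p$, and put $\theta=\tau_n-\tau_m$. We must show that $\mathrm E(W_n-W_m)^2\le C\theta$, and may assume $\theta\le1$. Omitting the argument $X$, we have

$$\mathrm E[U(K_m-K_n)]\le C\theta\,\mathrm EK_n,\qquad\mathrm E[U^2(K_m-K_n)^2]\le\mathrm E[U^2(K_m^2-K_n^2)]\le C\theta\,\mathrm EK_n^2.$$

The identity $(r_m-r_n)\mathrm EK_n=\mathrm E[(K_m-K_n)(Y-r_m)]$ now gives $|r_m-r_n|\le C\theta$. Since

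$$\xi_m-\xi_n=(K_m-K_n)(Y-r_m)+K_n(r_n-r_m),$$

we obtain

$$n\mathrm E(\tilde\xi_m-\tilde\xi_n)^2\le2n\mathrm E(\xi_m-\xi_n)^2\le C\theta s_n^2.$$

As $1-m/n\le\theta$, it follows that $\|s_nW_n-s_mW_m\|_2^2\le C\theta s_n^2$. Finally, $\|W_n-W_m\|_2\le2\|s_nW_n-s_mW_m\|_2/s_n$, which proves (iii).

*Conclusion.* Let $M_p=\max_{n\in I_p}W_n$. Lemma 5 with $\psi_p^2=(2\pm\epsilon)\log p$ gives $\limsup M_p/\sqrt{2\log p}=1$ a.s. We have $\log p\sim\log\log n$ and

$$\sqrt{N_n}(\hat r_n-r_n)=S_n\Big/\Big(\sum_{i\le n}K_n^2(X_i)\Big)^{1/2}.$$

So (3.3), (3.7) and (3.10) prove (2.1) with the plus sign. Replacing $Y$ by $-Y$ gives the minus sign.

To treat points with $\sigma(x)=0$, let $\eta$ be an independent random sign. Apply what has been proved to the responses $Y+\epsilon\eta$ and $\epsilon\eta$, for rational $\epsilon>0$. By linearity, the upper limit of the absolute value of the expression in (2.1) is at most $2\epsilon$ at $\mu$ a.e. such point. Let $\epsilon\to0$. □

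**Proof of Theorem 2.** We keep the point $x$ and the notation above. Let $V_n$ be the denominator in (2.2), so that $T_n=S_n/V_n$.

*The denominator.* We have $\tilde\xi_n^2\le Cp^{-48}s_n^2$. By Bernstein's inequality, $\sum_{i\le n}\tilde\xi_{n,i}^2$ differs from its mean by more than $s_n^2/p$ with probability at most $2\exp(-cp^{46})$. This is summable over $n$. By (3.4) and (3.7), the mean is $s_n^2(1+O(1/p))$. Moreover,

$$-CF_p^2\le\sum_{i\le n}\xi_{n,i}^2-\sum_{i\le n}\tilde\xi_{n,i}^2\le C\gamma_pD_p^2.$$

Since $K\le1$, the triangle inequality gives

$$\Big|V_n-\Big(\sum_{i\le n}\xi_{n,i}^2\Big)^{1/2}\Big|\le|\hat r_n-r_n|\Big(\sum_{i\le n}K_n^2(X_i)\Big)^{1/2}\le|S_n|\Big(\sum_{i\le n}K_n(X_i)\Big)^{-1/2}.$$

By Theorem 1 and (3.3), the right-hand side is $o(s_n/p)$ a.s. Consequently, with probability 1 and for large $n$,

$$1-C/p\le V_n/s_n\le1+C(D_p^2+1/p).\tag{3.11}$$

*Large observations and large excursions do not coincide.* By (3.5), $D_p$ and $M_p$ are independent. Using (3.9) with $t=1/\log p$, and (4.1), we get

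$$\Pr\big(D_p>(\log p)^{-1/2},\ M_p>\tfrac12\sqrt{\log p}\big)\le C\lambda_p(\log p)^2\cdot(\log p)^{3/2}p^{-1/8}\le C\lambda_p.$$

Hence, with probability 1 and for large $p$,

$$M_p>\tfrac12\sqrt{\log p}\quad\Longrightarrow\quad D_p\le(\log p)^{-1/2}.\tag{3.12}$$

*The test on blocks.* Put $T_p^*=\max_{n\in I_p}T_n$ and $\mathscr J(\psi)=\sum_p\psi_pe^{-\psi_p^2/2}$. Let $\psi_p$ be non-decreasing with

$$\sqrt{\log p}\le\psi_p\le2\sqrt{\log p}.\tag{3.13}$$

For every real $A$, the sequence $\psi+A/\psi$ is admissible in the sense of Lemma 5, and its series converges if and only if $\mathscr J(\psi)$ does.

Suppose that $\mathscr J(\psi)<\infty$. If $p$ is large and $T_p^*>\psi_p$, then (3.10) and (3.11) give

$$M_p>\psi_p-C(D_p+\psi_p/p)>\tfrac12\sqrt{\log p}.$$

By (3.12) and (3.13), this implies $M_p>\psi_p-C/\psi_p$. By Lemma 5, that occurs only finitely often.

Suppose that $\mathscr J(\psi)=\infty$. For each $A>0$, Lemma 5 gives $M_p>\psi_p+A/\psi_p$ infinitely often. For large such $p$, (3.10)–(3.12) yield

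$$T_p^*\ge\frac{\psi_p+(A-C)/\psi_p}{1+C/\psi_p^2},$$

with $C$ independent of $A$. Taking $A>2C$ shows that $T_p^*>\psi_p$ infinitely often.

*Removal of (3.13).* Let $\psi$ be any positive non-decreasing sequence. If $\mathscr J(\psi)<\infty$, the terms of the series are eventually non-increasing and hence $o(1/p)$. So $\psi_p^2\ge2\log p$ eventually, and we apply the convergence case to $\min(\psi_p,2\sqrt{\log p})$.

If $\mathscr J(\psi)=\infty$, the same observation shows that the series also diverges for $\psi_p'=\max(\psi_p,\sqrt{\log p})$. Hence $T_p^*>\min(\psi_p',2\sqrt{\log p})$ infinitely often. Since $T_p^*\le2\sqrt{\log p}$ eventually, $T_p^*>\psi_p$ infinitely often.

Finally, $\phi_{2^{p-1}}\le\phi_n\le\phi_{2^p}$ on $I_p$. By Cauchy condensation, the series $\mathscr J$ of each bounding sequence converges if and only if the series in (2.3) does. This proves (2.3). The other assertions follow on replacing $Y$ by $-Y$. □

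**Proof of Theorem 3.** We construct a measure whose local sample size occasionally stalls, and place large responses where the stalls are longest.

*The design.* Let $g_p=2^ph_{2^p}^d$ and $p_l=\min\{p:g_p\ge2^l\}$. Call $\{p:p_l\le p<p_{l+1}\}$ *round* $l$. On it, $2^l\le g_p<2^{l+1}$. Since $g_{p+1}/g_p\to1$, the length $b_l=p_{l+1}-p_l$ tends to infinity.

Define integers $\nu_l$ by $2^{-\nu_l}\le h_{2^{p_l}}<2^{1-\nu_l}$. All but a bounded number of the indices $p$ in round $l$ satisfy

$$\sqrt d\,2^{1-\nu_{l+1}}\le h_{2^p}<2^{-\nu_l-2}.\tag{3.14}$$

Call these indices *inner*. Choose $l_0$ so that, for $l\ge l_0$, we have $p_l\ge3$, $\nu_l\ge1$ and at least $b_l/2\ge1$ inner indices. Then $\nu_{l+1}>\nu_l+3$.

Let the coordinates of $X\in[0,1)^d$ have mutually independent binary digits. All digits are fair, except for digit number $\nu_l$ of the first coordinate, $l\ge l_0$. This digit, denoted by $\omega_l$, equals 0 with probability $1/4$. Put $\Pi_l=\prod_{j=l_0}^l(1+2\omega_j)$. A dyadic cube of side $2^{-\nu}$, with $\nu_l\le\nu<\nu_{l+1}$, has mass $2^{l_0-1-l}\Pi_l$ times its volume.

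Let $\mathscr C_l$ be the set on which digits $\nu_l+1$ and $\nu_l+2$ differ in every coordinate. It has measure $2^{-d}$. Let $x\in\mathscr C_l$, and let $p$ be inner in round $l$. By (3.14), $B(x,h_{2^p})$ lies in the dyadic cube of side $2^{-\nu_l}$ containing $x$. It is covered by subcubes of side $2^{1-\nu_{l+1}}$ with total volume at most $Ch_{2^p}^d$. It also contains a dyadic cube $Q\ni x$ of side $2^{-\nu}\ge ch_{2^p}$, with $\nu_l<\nu<\nu_{l+1}$. Therefore

$$c\Pi_l\le2^p\mu(Q)\le\gamma_p(x)\le C\Pi_l.\tag{3.15}$$

*Stages.* We choose disjoint successive groups of rounds $\{l_k+1,\dots,l_k+m_k\}$, with $l_k\ge l_0$, and call them *stages*. Let $\beta_k$ be the least $b_l$ in stage $k$, and put $\Lambda_k=\log p_{l_k+m_k+1}$. We require

$$4^{m_k}\le4k,\qquad A_k^2:=\beta_km_k/\Lambda_k\to\infty.$$

If $b_l/\log p_{l+1}$ is unbounded, take stages of one round each along a suitable subsequence. Otherwise $p_{l+1}\le Cl\log p_{l+1}$, so $\log p_l=O(\log l)$. In that case take consecutive stages with $m_k=\lfloor\log_4(4k)\rfloor$. Then $\Lambda_k\le Cm_k$ and $\beta_k\to\infty$, as required.

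Put $c_k=1/(4k)$ on a sufficiently sparse sequence of ranges $j<k\le2j$, and $c_k=0$ elsewhere. We can arrange that $\sum c_k=\infty$, that $\sum c_k/A_k<\infty$, and that $A_k\ge1$ whenever $c_k>0$.

*The response.* Let $z_k=A_k\Lambda_k\Pi_{l_k}$. If $\omega_l=0$ throughout stage $k$, let $Z_k=z_k$ with conditional probability $4^{m_k}c_k/(A_kz_k)\le1$ given $X$. In all other cases let $Z_k=0$. Take the $Z_k$ conditionally independent given $X$, and put $Y=\eta(\sum_kZ_k)^{1/2}$, with an independent random sign $\eta$. Then $r\equiv0$ and $\mathrm EY^2=\sum c_k/A_k<\infty$.

*Divergence.* For $1\le j\le m_k$, define

$$\mathscr E_{k,j}=\{\omega_{l_k+1}=\dots=\omega_{l_k+j}=0\}\cap\mathscr C_{l_k+j},\qquad R_k=\frac1{m_k}\sum_{j=1}^{m_k}4^jI_{\mathscr E_{k,j}}.$$

Under $\mu$, the variables $c_kR_k$ are independent, non-negative and uniformly bounded, with means $2^{-d}c_k$. Hence $\sum c_kR_k(x)=\infty$ for $\mu$ a.e. $x$. Fix such an $x$ and $M>0$, and put

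$$\pi_p=2^p\Pr\big(X\in B(x,h_{2^p}),\ Y^2\ge M\gamma_p(x)\log p\big).$$

Suppose that $x\in\mathscr E_{k,j}$ and that $p$ is inner in round $l=l_k+j$. Then $\Pi_l=\Pi_{l_k}$ on $Q$. By (3.15), $z_k\ge M\gamma_p(x)\log p$ there, provided $k$ is large. Given $X\in Q$, the remaining $\omega$'s of the stage all vanish with probability $4^{j-m_k}$. Thus

$$\pi_p\ge2^p\mu(Q)\frac{4^jc_k}{A_kz_k}\ge c\,\frac{4^jc_k}{\beta_km_k}.$$

Each round of stage $k$ has at least $\beta_k/2$ inner indices. The stage therefore contributes at least $c\,c_kR_k(x)$ to $\sum\pi_p$, and so $\sum\pi_p=\infty$.

With probability at least $c\min(1,\pi_p)$, some observation with index in $I_p$ falls in the event defining $\pi_p$. Whatever the other terms of the sum, one of the two signs of the first such observation makes $S_{2^p}^2\ge M\gamma_p\log p$. This inequality thus has conditional probability at least $c\min(1,\pi_p)$, given the first $2^{p-1}$ observations. By Lévy's conditional Borel–Cantelli lemma, it holds infinitely often.

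By Lemma 3, $\gamma_p(x)\ge c(x)g_p$ for $\mu$ a.e. $x$ and large $p$. Since $g_p/p\to\infty$, Bernstein's inequality gives $N_{2^p}\sim\gamma_p$ a.s. As $\hat r_n=S_n/N_n$ and $M$ is arbitrary, the theorem follows. □

**Proof of Theorem 4.** It suffices to prove, for $Y\ge0$, that

$$\frac{\sum_{i\le n}Y_iK_n(X_i)}{n\mathrm EK_n(X)}\to r(x)\quad\text{a.s., for }\mu\text{ a.e. }x.\tag{3.16}$$

Indeed, we can then apply (3.16) to $Y^+$, $Y^-$ and 1. For the present kernel, $w_p(x-z)\le K_n(z)\le Cw_p(x-z)$, so $n\mathrm EK_n(X)\ge\Gamma_p(x)/2$.

Put $\zeta_p=Yw_p(x-X)/\Gamma_p(x)$. Fix $X=z$ and $Y=y$, and let $J_p=2^p\int\min(1,\zeta_p^2)\,\mu(\mathrm dx)$. By Lemma 1(b), $\zeta_p\le y/\Gamma_p(z)$. Together with Lemma 1(c) and (3.1), this gives

$$J_p\le Cy^2/\Gamma_p(z).$$

Next choose $\epsilon>0$ so small that $s=(1-2\epsilon)/(1-\epsilon)$ satisfies $s\alpha>d$. We have

$$\min(1,\zeta_p^2)\le\zeta_p^{1-\epsilon}=y^{1-\epsilon}\Big(\frac{w_p^s(x-z)}{\Gamma_p(x)}\Big)^{1-\epsilon}w_p^\epsilon(x-z).$$

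Hölder's inequality and Lemma 1(c) give $J_p\le Cy^{1-\epsilon}\Gamma_p(z)^\epsilon$. Split the sum over $p$ at the first index with $\Gamma_p(z)\ge y$. The two bounds and Lemma 1(a) yield $\sum_pJ_p\le Cy$. Hence

$$\sum_p2^p\mathrm E\min(1,\zeta_p^2)<\infty\quad\text{for }\mu\text{ a.e. }x.\tag{3.17}$$

We now follow Etemadi (1981). Let $n_j=\lceil\theta^j\rceil$ with $\theta>1$. Each $I_p$ contains boundedly many $n_j$. For $n=n_j$, delete from (3.16) the observations with $\zeta_p>1$. By (3.17), with probability 1 this changes only finitely many of the sums.

By (3.17) again, the variances of the truncated ratios are summable over $j$. Only pairwise independence is used here. Their means tend to $r(x)$ by Lemma 3, applied to $Y$ and $YI_{\{Y>M\}}$, because $\zeta_p>1$ implies $Y>\Gamma_p(x)\to\infty$. So (3.16) holds along $n_j$.

Since $\alpha\delta<1$, the function $nK_n(z)$ is non-decreasing in $n$. After multiplication by $n$, both the numerator and the denominator in (3.16) are therefore non-decreasing. Between $n_j$ and $n_{j+1}$, the new denominator $n^2\mathrm EK_n(X)$ grows by a factor of at most $(n_{j+1}/n_j)^2$. All limit points of the ratio thus lie in $[\theta^{-2}r(x),\theta^2r(x)]$. Let $\theta\downarrow1$ along a sequence. □

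## 4. Appendix

**Lemma 3** (Wheeden and Zygmund 1977, 10.50; Greblicki *et al.* 1984, Lemma 1). *For $\mu$ a.e. $x$, $\liminf_{h\to0}h^{-d}\mu(B(x,h))>0$. If Assumption K holds, $h_n\to0$ and $\mathrm E|Z|<\infty$, then for $\mu$ a.e. $x$,*

$$\mathrm E[ZK_n^j(X)]\big/\mathrm EK_n^j(X)\to\mathrm E(Z|X=x),\qquad j=1,2.$$

The case $j=2$ is the cited result for the kernel $K^2$, which also satisfies Assumption K.

**Lemma 4.** *Let $(X_i,Z_i)$ be independent copies of $(X,Z)$, and let $f_1\ge\dots\ge f_N\ge0$ be measurable functions with $\mathrm EZ^2f_1^2(X)<\infty$. Then, with an absolute constant $C$,*

$$\mathrm E\max_{n\le N}\Big|\sum_{i\le n}\big(Z_if_n(X_i)-\mathrm EZf_n(X)\big)\Big|^2\le CN\,\mathrm EZ^2f_1^2(X).$$

**Proof.** By symmetrization it suffices to treat $R_n=\sum_{i\le n}\eta_iZ_if_n(X_i)$, where the $\eta_i$ are independent signs. Condition on the data, and put

$$Q=\sum_{i\le N}Z_i^2f_1^2(X_i),\qquad\theta_n=\sum_{i\le n}Z_i^2f_1^2(X_i)-\sum_{i\le N}Z_i^2f_n^2(X_i).$$

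The sequence $\theta_n$ is non-decreasing in $[-Q,Q]$. For $m<n$ we have $(f_m-f_n)^2\le f_m^2-f_n^2$, and so $\mathrm E_\eta(R_n-R_m)^2\le\theta_n-\theta_m$.

The process $R_n$ is sub-Gaussian in its $L^2$ metric. In this metric the index set has diameter at most $\sqrt{2Q}$ and can be covered by $1+2Q/\epsilon^2$ balls of radius $\epsilon$. Dudley's entropy bound (Ledoux and Talagrand 1991, Chapter 11) gives

$$\big(\mathrm E_\eta\max_nR_n^2\big)^{1/2}\le\sqrt Q+C\int_0^{\sqrt{2Q}}\sqrt{\log(2+2Q/\epsilon^2)}\,\mathrm d\epsilon\le C\sqrt Q.$$

Square and take expectations. □

The last lemma uses three classical Gaussian facts.

- **(G1)** For centred Gaussian sequences with unit variances, $\Pr(G_n>t_n\text{ for some }n)$ does not increase when the correlations increase (Slepian 1962).
- **(G2)** For the centred stationary Gaussian process with covariance $e^{-|u-v|}$, the supremum over a unit interval exceeds $t\ge1$ with probability at most $Cte^{-t^2/2}$ (Pickands 1969).
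- **(G3)** The test (2.3) holds for $n^{-1/2}$ times a standard Gaussian random walk (Feller 1946).

Call a positive sequence $\psi_p$ *admissible* if it is eventually non-decreasing and $\psi_p^2/\log p$ is bounded away from 0 and $\infty$.

**Lemma 5.** *For large $n$, let $W_n=\sum_ia_{n,i}$, where $a_{n,i}=0$ for $i>n$, $\mathrm Ea_{n,i}=0$ and $\mathrm EW_n^2=1$. Suppose that the sequences $(a_{n,i})_n$ are independent for different $i$, and that:*

*(i) $|a_{n,i}|\le Cp^{-24}$ for $n\in I_p$;*

*(ii) $\mathrm EW_mW_n\le\sqrt{m/n}$ for $m\le n$;*

*(iii) $\mathrm E(W_n-W_m)^2\le C(\tau_n-\tau_m)$ for $m<n$ in the same $I_p$, where $\tau_n$ is increasing, $\tau_n=O(\log n)$ and $\Delta_p:=\tau_{2^p}-\tau_{2^{p-1}}=O(\log p)$.*

*Put $M_p=\max_{n\in I_p}W_n$. Then for every admissible $\psi$,*

$$\Pr(M_p>\psi_p)\le C(1+\Delta_p)\psi_pe^{-\psi_p^2/2}+Cp^{-3}.\tag{4.1}$$

*Moreover, $\Pr(M_p>\psi_p\text{ infinitely often})$ is 0 or 1 according as $\sum_p\psi_pe^{-\psi_p^2/2}$ converges or diverges.*

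**Proof.** Replace the sequences $(a_{n,i})_n$ by independent centred Gaussian sequences with the same covariances. Denote the resulting sums by $G_n$ and their block maxima by $M_p^G$. We claim that, for large $q$, any set $\mathscr P\subset\{q,q+1,\dots\}$ and any numbers $t_p$,

$$\Pr(\exists p\in\mathscr P:M_p>t_p)\le\Pr(\exists p\in\mathscr P:M_p^G>t_p-2/p)+Cq^{-3},\tag{4.2}$$

and that the same holds with $M_p$ and $M_p^G$ interchanged.

Group the $n\in I_p$ according to the value of $\lfloor p^4\tau_n\rfloor$, and select one index from each group. At most $Cp^5$ indices are selected in $I_p$. If $m$ is the index selected for $n$, then (i), (iii) and Bernstein's inequality give

$$\Pr(|W_n-W_m|>1/p)\le2e^{-cp^2}.$$

The same bound holds for $G_n-G_m$. Since $\sum_{p\ge q}2^pe^{-cp^2}\le Cq^{-3}$, it remains to compare the two processes at the selected indices, with margin $1/p$. By monotone convergence we may assume that $\mathscr P$ is finite.

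We use Lindeberg's replacement method. Take a smooth $g:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,-1]$ and 0 on $[0,\infty)$. Write $p(n)$ for the block containing $n$, and put

$$\Psi(y)=\prod_ng\big(p(n)(y_n-t_{p(n)})\big),$$

the product being over the selected indices with $p(n)\in\mathscr P$. The third derivative of $\Psi$ in a direction $a$ is bounded by $C(\sum_np(n)|a_n|)^3$.

Replace the summands by their Gaussian counterparts one at a time. The Taylor terms of orders one and two cancel in expectation. We have $\sum_i\mathrm E|a_{n,i}|^3\le Cp(n)^{-24}$, and the same bound holds for the Gaussian summands. Minkowski's inequality therefore gives

$$|\mathrm E\Psi(W)-\mathrm E\Psi(G)|\le C\Big(\sum_np(n)\,p(n)^{-8}\Big)^3\le C\Big(\sum_{p\ge q}p^{-2}\Big)^3\le Cq^{-3}.$$

This proves (4.2) in both directions.

With $C$ as in (iii), split $I_p$ into $O(1+\Delta_p)$ pieces on each of which $C|\tau_n-\tau_m|\le1$. On each piece,

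$$\mathrm EG_mG_n\ge1-\tfrac12C|\tau_n-\tau_m|\ge e^{-C|\tau_n-\tau_m|}.$$

Now (G1), (G2) and (4.2) with $\mathscr P=\{p\}$ give (4.1).

Suppose that the series converges. Its terms are eventually non-increasing, and $\sum_{l\le p}\Delta_l=O(p)$. Summation by parts shows that the bounds (4.1) are summable, and the Borel–Cantelli lemma applies.

Suppose that the series diverges. Then it also diverges for $\psi+1/\psi$. By (ii), (G1) and (G3), for every large $q$,

$$\Pr(\exists p\ge q:M_p^G>\psi_p+1/\psi_p)=1.$$

Since $1/\psi_p\ge2/p$ eventually, the reverse form of (4.2) gives $\Pr(\exists p\ge q:M_p>\psi_p)\ge1-Cq^{-3}$. Let $q\to\infty$. □
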